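\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Consistency of Dataset Distillation by Gaussian Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dataset distillation can be carried out by quantizing a latent distribution and decoding the result with a diffusion model. Tan and Slade justify this with a stability theorem: for compactly supported data the reverse diffusion is well posed, and expectations of Lipschitz functions of its output are controlled by the Wasserstein distance between initializations. The existing argument combines a time-reversal theorem, a Hessian bound for the log-density, and a Gronwall estimate for coupled trajectories. We give a short, self-contained proof that uses none of these. Gaussian conditioning gives a formula for the expected output, the Cauchy--Schwarz inequality bounds its gradient, and one application of It\^o's formula yields both the stability estimate and the time reversal. The proof also produces the best possible constant. This constant stays bounded as the early-stopping time tends to zero, whereas the previous one grows exponentially.
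\end{abstract}

\section{Introduction}
The cost of training a model grows with the size of its training set. \emph{Dataset distillation} seeks a small synthetic replacement for that set \citep{wang2018}, for instance by clustering in a latent space and decoding the centroids with a diffusion model \citep{su2024}. For this to work, a small clustering error must remain small after decoding.

The main theorem of \citet[Thm.~1]{tan2026} provides this guarantee. If the data lie in a ball of radius $R$, the reverse diffusion is well posed, and when it carries two laws $\mu_T,\nu_T$ at time $T$ to laws $\mu_\delta,\nu_\delta$ at time $\delta>0$, every $L$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:goal}
  \|\E_{\mu_\delta}[f]-\E_{\nu_\delta}[f]\|\le C L\,\gW_2(\mu_T,\nu_T)
\end{equation}
with an explicit $C=C(\delta,T,R,d)$. The present work gives a simpler proof of that theorem.

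\subsection{Trajectory methods}\label{ssec:trajectory}
The proof of Tan and Slade has three parts. \textbf{(i)} Well-posedness comes from H\"ormander's condition and the time-reversal theorem for diffusions \citep{haussmann1986}. \textbf{(ii)} A covariance estimate bounds the Hessian of the log-density at each noise level \citep{bardet2018}. \textbf{(iii)} Two trajectories are driven by the same noise, their distance is controlled by a stochastic Gronwall inequality \citep{hudde2021}, and a coupling of the initial laws is pushed through the dynamics.

This can be trimmed. The density is visibly smooth, and the ordinary Gronwall inequality suffices because the noise cancels. The trimmed argument is the simplest earlier proof known to us, and it still has all three parts. It is essentially how \citet{debortoli2022} and \citet{beyler2025} propagate errors for bounded data. Its constant is exponential in $R^2/\delta$, and a factor of this type persists in recent work \citep[Rem.~4.5]{intrinsic2026}. Under different assumptions on the data, \citet{strasman2026} prove stability through Lyapunov and Doeblin conditions.

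\subsection{Posterior and duality methods}
One can instead follow the test function, through its conditional expectation given the noisy sample. The closest work in this direction is that of \citet[eqs.~(6), (7), (19)]{klartag2021}. They write this conditional expectation as a quotient of two solutions of the heat equation, derive its evolution equation (a Doob transform), and express its gradient as a covariance, which they bound using log-concavity. \citet{mimikos2024} and \citet{giapitzakis2026} study score errors by duality of this kind. The posterior description of reverse diffusion is familiar from stochastic localization \citep{montanari2023}, and Lipschitz dependence of posteriors on the observation is studied by \citet{dolera2020}.

We combine these identities with the Gaussian bridge formula used by \citet{ho2020}. None of the identities is new. Our observation is that the bridge formula turns the covariance into one between two \emph{bounded} functions of the clean sample, after which the estimate takes one line. This leads to two contributions.
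\begin{enumerate}
  \item We prove the full theorem of Tan and Slade, for both noising processes at once. A covariance bound is applied directly to the test function in place of (ii), and a single martingale identity replaces both (i) and (iii). The only tools beyond calculus and conditioning are the Picard--Lindel\"of theorem and It\^o's formula.
  \item The same proof gives the optimal constant in \eqref{eq:goal}, which we have not found in earlier work. It is bounded uniformly in $\delta$, so consistency holds without early stopping.
\end{enumerate}

Section~\ref{sec:bg} fixes notation. Section~\ref{sec:main} states the theorem and outlines the argument, and Section~\ref{sec:examples} examines the constant. The complete proof is in Appendix~\ref{app:main}.

\section{Background}\label{sec:bg}
For probability measures on $\R^d$, let $\gW_k(\mu,\nu)^k$ be the infimum of $\iint\|x-y\|^k\dd\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. Jensen's inequality gives $\gW_1\le\gW_2$.

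\subsection{Optimal quantization}
An \emph{optimal $K$-point quantizer} of $\rho$ is a probability measure $\rho^{(K)}$ that is closest to $\rho$ in $\gW_2$ among those supported on at most $K$ points. The following classical rate is needed only for Corollary~\ref{cor:rate}.

\begin{proposition}[{\citealp{graf2000,liu2020}}]\label{prop:pierce}
There is a constant $c_d$, depending only on $d$, such that $\gW_2(\rho,\rho^{(K)})\le c_d\,(\int\|x\|^3\dd\rho)^{1/3}K^{-1/d}$ for all $K\ge1$ and all probability measures $\rho$ on $\R^d$ with finite third moment.
\end{proposition}

\subsection{Score-based diffusion}
The data distribution $\mu$ is noised by the process
\begin{equation}\label{eq:forward}
  \mathrm{d}X_t=-\lambda X_t\dd t+\mathrm{d}W_t,\qquad X_0\sim\mu,
\end{equation}
where $\lambda=0$ gives Brownian motion (VESDE) and $\lambda=\frac12$ gives the Ornstein--Uhlenbeck process (VPSDE) \citep{song2021}. Put $\alpha_t=e^{-\lambda t}$, and
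\[
  s_t=t\quad\text{if }\lambda=0,\qquad\qquad s_t=2\sinh(t/2)\quad\text{if }\lambda=\tfrac12 .
\]
Then $X_t=\alpha_tX_0+\xi_t$, where $\xi_t=\int_0^t\alpha_{t-r}\dd W_r$ is a centered Gaussian process independent of $X_0$, with
\begin{equation}\label{eq:cov}
  \Cov(\xi_r,\xi_t)=s_r\alpha_t I\qquad(r\le t).
\end{equation}
The transition density $q_t(z,\cdot)$ is thus that of $\mathcal N(\alpha_tz,\,s_t\alpha_tI)$. As a function of $(t,y)$, $q_t(z,y)$ solves the Fokker--Planck equation
\begin{equation}\label{eq:fp}
  \partial_tu=\tfrac12\Delta u+\lambda\nabla\cdot(yu).
\end{equation}
The density of $X_t$ is $p_t(y)=\int q_t(z,y)\,\mu(\mathrm{d}z)>0$. By Bayes' rule, the law of $X_0$ given $X_t=y$ is
\begin{equation}\label{eq:posterior}
  \pi_{t,y}(\mathrm{d}z)=\frac{q_t(z,y)}{p_t(y)}\,\mu(\mathrm{d}z)\ \propto\ \exp\Big(\frac{\langle y,z\rangle}{s_t}-\frac{\alpha_t\|z\|^2}{2s_t}\Big)\mu(\mathrm{d}z).
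\end{equation}
The \emph{reverse diffusion}, driven by a Brownian motion $B$ independent of $Y_0$, is
\begin{equation}\label{eq:reverse}
  \mathrm{d}Y_\tau=h_{T-\tau}(Y_\tau)\dd\tau+\mathrm{d}B_\tau\quad(0\le\tau<T),\qquad h_t(y)=\lambda y+\nabla\log p_t(y).
\end{equation}

\begin{definition}[Well-posedness]
The reverse diffusion is \emph{well posed} if, for every initial law, \eqref{eq:reverse} has a strong solution that is unique pathwise and in law, and if the solution with $Y_0\sim p_T$ has the law of $(X_{T-\tau})_{0\le\tau<T}$.
\end{definition}

\begin{remark}\label{rmk:smooth}
For $(t,y)$ in a compact subset of $(0,\infty)\times\R^d$, each $(t,y)$-derivative of the Gaussian $q_t(z,y)$ is bounded uniformly in $z$. Hence $\int q_t(z,y)\,m(\mathrm{d}z)$ is smooth and solves \eqref{eq:fp} for every finite signed measure $m$. In particular this holds for $p_t$.
\end{remark}

\section{Reverse Diffusion as Gaussian Conditioning}\label{sec:main}
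The following is the theorem of \citet{tan2026}, with $\gW_1$ in place of $\gW_2$ and with a new constant.

\begin{theorem}\label{thm:main}
Let $\lambda\in\{0,\frac12\}$, and let $\mu$ be a probability measure supported in $\{z\in\R^d:\|z\|\le R\}$. Then the reverse diffusion is well posed. Let $0<\delta<T$, let $\mu_T,\nu_T$ be any two laws for $Y_0$, and let $\mu_\delta,\nu_\delta$ be the resulting laws of $Y_{T-\delta}$. For every $L$-Lipschitz $f:\R^d\to\R^n$,
\begin{equation}\label{eq:main}
  \|\E_{\mu_\delta}[f]-\E_{\nu_\delta}[f]\|\le CL\,\gW_1(\mu_T,\nu_T)\le CL\,\gW_2(\mu_T,\nu_T),
  \qquad C=\frac{s_\delta}{s_T}+\frac{R^2s_{T-\delta}}{s_T^2},
\end{equation}
whenever the two expectations exist. They always exist if $\mu_T,\nu_T$ have finite first moments.
\end{theorem}

The initial laws may be singular, as quantizers are. Since $s$ is convex and $s_0=0$, we have $s_\delta+s_{T-\delta}\le s_T$. Together with $s_T\ge T>\delta$, this gives
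\begin{equation}\label{eq:uniform}
  C\le\max\{1,R^2/s_T\}\le\max\{1,R^2/\delta\}.
\end{equation}
So the constant is free of the dimension, and can be taken independent of either $\delta$ or $T$. The first choice extends the consistency result of \citet[Cor.~1]{tan2026} to $\delta=0$, where the target is the data distribution itself.

\begin{corollary}\label{cor:rate}
In Theorem~\ref{thm:main}, let $\mu_T$ be the law of $X_T$ and let $\nu_T$ be an optimal $K$-point quantizer of $\mu_T$. Then $\mu_\delta$ and $\nu_\delta$ have weak limits $\mu_0=\mu$ and $\nu_0$ as $\delta\downarrow0$, and for all $\delta\in[0,T)$,
\[
  \|\E_{\mu_\delta}[f]-\E_{\nu_\delta}[f]\|\le c_d\,L\max\{1,R^2/s_T\}\,(\E\|X_T\|^3)^{1/3}\,K^{-1/d}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\subsection{Proposed proof: condition, differentiate, verify}
The argument studies one function, $v_t(y)=\E[f(X_\delta)\mid X_t=y]$. For Brownian motion it runs as follows.
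\begin{enumerate}
  \item \textbf{Condition.} Between its endpoints the path is a Brownian bridge, so $X_\delta=(1-\frac\delta T)X_0+\frac\delta TX_T+N$ with independent Gaussian noise $N$. Thus $v_T(y)$ depends on $y$ only through the shift $\frac\delta Ty$ and the posterior law of $X_0$.
  \item \textbf{Differentiate.} The shift contributes at most $L\frac\delta T$ to the gradient of $v_T$. The posterior contributes $\frac1T$ times a covariance, which is at most $L(1-\frac\delta T)R^2$ because $\|X_0\|\le R$. The sum is $CL$.
  \item \textbf{Verify.} By It\^o's formula, $f(Y_{T-\delta})-v_T(Y_0)$ has mean zero for every initial law. The left side of \eqref{eq:main} therefore compares the integrals of a $CL$-Lipschitz function against $\mu_T$ and $\nu_T$.
\end{enumerate}

\section{Examples}\label{sec:examples}
\subsection{Two-point data}
The symmetric two-point distribution is known to saturate the Hessian bound \citep[see][]{beyler2025}. It also saturates Theorem~\ref{thm:main}.

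\begin{proposition}\label{prop:sharp}
For both processes and all $d\ge1$, $R>0$ and $0<\delta<T$, the constant $C$ in \eqref{eq:main} is the smallest for which \eqref{eq:goal} holds for all $\mu,\mu_T,\nu_T,f$ as in Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Comparison with the trajectory bound}
The method of Section~\ref{ssec:trajectory} uses $\nabla h_t\preceq(\lambda-1/(s_t\alpha_t)+R^2/s_t^2)I$ and exponentiates the integral of this coefficient over $[\delta,T]$. With $\theta=R^2s_{T-\delta}/(s_\delta s_T)$, the two constants are
\[
  C_{\mathrm{Gronwall}}=\frac{s_\delta}{s_T}\,e^{\theta}\qquad\text{and}\qquad C=\frac{s_\delta}{s_T}\,(1+\theta).
\]
For Brownian motion with $R=T=1$ and $\delta=0.01$, the first is about $10^{41}$ and the second equals $1$.

\begin{remark}
The Ornstein--Uhlenbeck constant displayed in the proof of \citet{tan2026} omits the term $\lambda=\frac12$ from the integrand. We have restored it above, since for small $R$ the displayed value falls below the optimal one. The statement of their theorem is unaffected.
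\end{remark}

\section{Conclusion}
The stability theorem behind diffusion-based distillation follows from a formula for the expected output of the decoder. One covariance bound and one martingale identity give well-posedness and stability with the optimal constant.

Like the original theorem, ours concerns the exact score and the law of the decoded output, rather than a single decoded sample per centroid. Trajectory methods remain useful for questions beyond the theorem, such as pathwise estimates or learned scores with a one-sided Lipschitz bound. It would be interesting to know which learned scores admit a constant that is uniform in $\delta$.

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.08948(2026)]{intrinsic2026}
Intrinsic-dimension-dependent Wasserstein bounds for denoising diffusion probabilistic models. Preprint, arXiv:2612.08948, 2026.

\bibitem[Bardet et~al.(2018)]{bardet2018}
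J.-B. Bardet, N.~Gozlan, F.~Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. \emph{Bernoulli}, 24(1), 2018.

\bibitem[Beyler and Bach(2025)]{beyler2025}
E.~Beyler and F.~Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.

\bibitem[De~Bortoli(2022)]{debortoli2022}
V.~De~Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. \emph{TMLR}, 2022.

\bibitem[Dolera and Mainini(2020)]{dolera2020}
E.~Dolera and E.~Mainini. Lipschitz continuity of probability kernels in the optimal transport framework. arXiv:2010.08380, 2020.

\bibitem[Giapitzakis et~al.(2026)]{giapitzakis2026}
G.~Giapitzakis, A.~Moitra, A.~Risteski, and D.~Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

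\bibitem[Graf and Luschgy(2000)]{graf2000}
S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.

\bibitem[Haussmann and Pardoux(1986)]{haussmann1986}
U.~G. Haussmann and E.~Pardoux. Time reversal of diffusions. \emph{Ann. Probab.}, 14(4), 1986.

\bibitem[Ho et~al.(2020)]{ho2020}
J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem[Hudde et~al.(2021)]{hudde2021}
A.~Hudde, M.~Hutzenthaler, and S.~Mazzonetto. A stochastic Gronwall inequality and applications to moments, strong completeness, strong local Lipschitz continuity, and perturbations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57(2), 2021.

\bibitem[Klartag and Putterman(2021)]{klartag2021}
B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496, 2021.

\bibitem[Liu and Pag\`es(2020)]{liu2020}
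Y.~Liu and G.~Pag\`es. Convergence rate of optimal quantization and application to the clustering performance of the empirical measure. \emph{JMLR}, 21, 2020.

\bibitem[Mimikos-Stamatopoulos et~al.(2024)]{mimikos2024}
N.~Mimikos-Stamatopoulos, B.~J. Zhang, and M.~A. Katsoulakis. Score-based generative models are provably robust: an uncertainty quantification perspective. \emph{NeurIPS}, 2024.

\bibitem[Montanari(2023)]{montanari2023}
A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem[Strasman et~al.(2026)]{strasman2026}
S.~Strasman, G.~Cardoso, S.~Le~Corff, V.~Lemaire, and A.~Ocello. On forgetting and stability of score-based generative models. arXiv:2601.21868, 2026.

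\bibitem[Su et~al.(2024)]{su2024}
D.~Su, J.~Hou, W.~Gao, Y.~Tian, and B.~Tang. D$^4$M: Dataset distillation via disentangled diffusion model. \emph{CVPR}, 2024.

\bibitem[Tan and Slade(2026)]{tan2026}
H.~Y. Tan and E.~Slade. Dataset distillation as pushforward optimal quantization. \emph{ICLR}, 2026. arXiv:2501.07681.

\bibitem[Wang et~al.(2018)]{wang2018}
T.~Wang, J.-Y. Zhu, A.~Torralba, and A.~A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
The score $\nabla\log p_t(y)=\big(\int z\,\pi_{t,y}(\mathrm{d}z)-y/\alpha_t\big)/s_t$ is smooth, and it grows at most linearly in $y$ because $\|z\|\le R$. For each path of $B$, \eqref{eq:reverse} is therefore an ODE for $Y-B$ whose right side is locally Lipschitz and of linear growth, uniformly on compact subintervals of $[0,T)$. By Picard--Lindel\"of it has a unique solution on $[0,T)$, which is a measurable, non-anticipating function of $(Y_0,B)$. This gives existence and both forms of uniqueness.

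It remains to prove \eqref{eq:main} and the time reversal. Replacing $f$ by $\langle w,f\rangle$ for unit vectors $w\in\R^n$, we may assume $n=1$.

\medskip\noindent\textbf{Step 1.} (\textit{Condition.}) For $t\in(\delta,T]$ put
\[
  b=\frac{s_\delta}{s_t},\qquad a=\alpha_\delta-b\alpha_t=\frac{s_{t-\delta}}{s_t},\qquad N=\xi_\delta-b\,\xi_t,
  \qquad\text{so that}\qquad X_\delta=aX_0+bX_t+N.
\]
By \eqref{eq:cov}, $N\sim\mathcal N(0,as_\delta I)$ is uncorrelated with $\xi_t$, hence independent of $(X_0,X_t)$. The function $F(x)=\E f(x+N)$ is smooth and $L$-Lipschitz, and $\E[f(X_\delta)\mid X_t]=v_t(X_t)$, where
\begin{equation}\label{eq:v}
  v_t(y)=\int F(az+by)\,\pi_{t,y}(\mathrm{d}z),\qquad y\in\R^d.
\end{equation}
As $t\downarrow\delta$ we have $a\to0$ and $b\to1$, so $|v_t(y)-f(y)|\le L\big(aR+(1-b)\|y\|+\sqrt{das_\delta}\big)\to0$ locally uniformly in $y$.

\medskip\noindent\textbf{Step 2.} (\textit{Differentiate.}) Let $e$ be a unit vector and $Z\sim\pi_{t,y}$. Differentiating \eqref{eq:v} with the help of \eqref{eq:posterior} gives
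\[
  \partial_ev_t(y)=b\,\E\big[(\partial_eF)(aZ+by)\big]+\frac1{s_t}\Cov\big(F(aZ+by),\langle e,Z\rangle\big).
\]
Since $|F(aZ+by)-F(by)|\le LaR$ and $|\langle e,Z\rangle|\le R$, Cauchy--Schwarz bounds the covariance in absolute value by $LaR^2$. Hence
\begin{equation}\label{eq:grad}
  \|\nabla v_t\|\le L\,(b+aR^2/s_t).
\end{equation}
The right side equals $CL$ at $t=T$, and is at most $L(1+R^2/\delta)$ throughout $(\delta,T]$.

\medskip\noindent\textbf{Step 3.} (\textit{Verify.}) We have
\[
  p_t(y)\,v_t(y)=\int q_{t-\delta}(x,y)\,f(x)\,p_\delta(x)\dd x,
\]
because both sides are continuous densities of the signed measure $A\mapsto\E[f(X_\delta)\mathbf 1_{X_t\in A}]$. By Remark~\ref{rmk:smooth}, both $pv$ and $p$ are smooth solutions of \eqref{eq:fp} for $t>\delta$. Subtract $v$ times the equation for $p$ from the equation for $pv$, and divide by $p$:
\[
  \partial_tv=\tfrac12\Delta v+\langle\lambda y+\nabla\log p,\nabla v\rangle=\tfrac12\Delta v+\langle h,\nabla v\rangle .
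\]
So the drift vanishes in It\^o's formula for $v_{T-\tau}(Y_\tau)$, whatever the law of $Y_0$. Integrating from $T-t$ up to $T-\delta$ yields
\begin{equation}\label{eq:martingale}
  f(Y_{T-\delta})=v_t(Y_{T-t})+\int_{T-t}^{T-\delta}\langle\nabla v_{T-\tau}(Y_\tau),\mathrm{d}B_\tau\rangle .
\end{equation}
The upper endpoint is reached as a limit, using $v_r\to f$ as $r\downarrow\delta$ and the bound \eqref{eq:grad} on the integrand. By the same bound, the stochastic integral is square integrable and has mean zero given the past at time $T-t$. Both remaining claims follow from \eqref{eq:martingale}.

\smallskip\emph{Stability.} Take $t=T$. Then $f(Y_{T-\delta})$ is integrable exactly when $v_T(Y_0)$ is, in particular when $\E\|Y_0\|<\infty$, and the two have the same mean. For any coupling $\gamma$ of $\mu_T$ and $\nu_T$,
\[
  |\E_{\mu_\delta}[f]-\E_{\nu_\delta}[f]|=\Big|\iint\big(v_T(x)-v_T(y)\big)\dd\gamma\Big|\le CL\iint\|x-y\|\dd\gamma .
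\]
Minimizing over $\gamma$ proves \eqref{eq:main}.

\smallskip\emph{Time reversal.} For all $0<\delta<t\le T$ and bounded Lipschitz $f$, \eqref{eq:martingale} and the Markov property of $X$ give, respectively,
\[
  \E[f(Y_{T-\delta})\mid Y_\tau,\ \tau\le T-t]=v_t(Y_{T-t}),\qquad \E[f(X_\delta)\mid X_r,\ t\le r\le T]=v_t(X_t).
\]
Thus $(Y_\tau)$ and $(X_{T-\tau})$ are continuous Markov processes with the same transition kernels. They have the same law when $Y_0\sim p_T$.
\end{proof}

\section{Proof of Corollary \ref{cor:rate}}\label{app:rate}
For $\delta>0$, combine \eqref{eq:main}, \eqref{eq:uniform} and Proposition~\ref{prop:pierce}. For $\delta=0$, take $t=T$ in \eqref{eq:v} to get
\[
  \Big|v_T(y)-\int f\dd\pi_{T,y}\Big|\le L\big((1-a)R+b\|y\|+\sqrt{das_\delta}\big)
\]
for scalar $f$. As $\delta\downarrow0$ we have $a\to1$, $b\to0$ and $s_\delta\to0$. Hence $\E_{\nu_\delta}[f]=\E_{\nu_T}[v_T]\to\E_{\nu_0}[f]$ for every Lipschitz $f$, where $\nu_0=\int\pi_{T,y}\,\nu_T(\mathrm{d}y)$. The same holds for $\mu_\delta$, with limit $\int\pi_{T,y}\,p_T(y)\dd y=\mu$. This gives the weak limits, and the bound passes to the limit because it does not depend on $\delta$. \qed

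\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
Let $e$ be a unit vector, let $\mu$ be uniform on $\{Re,-Re\}$, and take $f(x)=\langle e,x\rangle$, so that $L=1$ and $F=f$. By \eqref{eq:posterior} and \eqref{eq:v},
\[
  v_T(\varepsilon e)=\frac{s_\delta}{s_T}\,\varepsilon+\frac{s_{T-\delta}}{s_T}\,R\tanh\frac{R\varepsilon}{s_T}.
\]
Let $\mu_T$ and $\nu_T$ be the point masses at $\varepsilon e$ and $0$, with $\varepsilon>0$. Then $\gW_2(\mu_T,\nu_T)=\varepsilon$, while $\E_{\mu_\delta}[f]-\E_{\nu_\delta}[f]=v_T(\varepsilon e)-v_T(0)=C\varepsilon+O(\varepsilon^3)$. Letting $\varepsilon\downarrow0$ rules out any smaller constant. \qed

\end{document}
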